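\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\title{\LARGE \bf Minimax-Optimal Planar Target Encirclement by Two Agents via Range-only Measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately two planar single-integrator agents can encircle a non-cooperative target from two distance measurements. The target drifts by at most a known distance $v$ per step and may also escape by arbitrary jumps. The line through the agents turns by at most $\omega\in(0,\pi/2]$ per step. For exact ranges and unconstrained inputs, the smallest worst-case steady anti-synchronization (AS) error caused by the drift is shown to be $4v$ for $\omega\le\pi/3$ and $2v+v/\sin(\omega/2)$ otherwise. A memoryless estimator and controller attain this value. Under them an escape of any size disturbs only two samples, which is the least possible, and no dwell time is needed. By contrast, the best error obtainable from the commonly used difference of squared ranges is $2v(1+1/\sin\omega)$. For circular formations of radius $r$ and range noise bounded by $\varepsilon\le r/144$, the optimal error is $v+\varepsilon+\min\{v/\omega,\sqrt{r\varepsilon}\}$ up to absolute constants. A variant for speed-limited agents is also given.
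\end{abstract}

\section{Introduction}
Escort and surveillance missions often require mobile agents to circle a target whose motion they can neither predict nor influence. Small platforms may sense nothing but their distance to it. Their motion must then serve both to hold the formation and to reveal the target position. Single-agent solutions are known for stationary and slowly drifting targets \cite{Shames,Dong}.

Liu, Yuan, Meng, Su and Xie \cite{Liu23} considered two agents on opposite sides of a target that drifts and occasionally escapes by an impulse. They apply recursive least squares to the difference of the squared ranges and feed the estimate to an anti-synchronization (AS) controller. Their main result \cite[Theorem 2]{Liu23} is that the AS error is ultimately bounded, for a forgetting factor of at most $1/3$ and a gain tied to the minimum time between escapes. The bound is not evaluated, and it involves the escape size. Later works treat several targets \cite{Liu24}, three dimensions \cite{Liu25a}, and double-integrator agents with Gaussian noise \cite{Liu25b}. They also establish bounded errors, with persistent excitation providing observability. To our knowledge, the smallest achievable error and the shortest recovery time have remained unknown, even in the planar model of \cite{Liu23}.

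In this paper both are determined for that model. Two ranges fix the target up to a reflection in the line through the agents. Bosek et al.\ \cite[Theorem 14]{Bosek} removed this ambiguity in a localization game by placing two probes on a line that has all possible positions on one side. We borrow that idea. Their probes may be placed anywhere, whereas encirclement requires the line to pass close to the target, and the optimal error is the price of this conflict. The intersection geometry of the two ranges also appears in \cite{Liu25a}, where it serves for displacement compensation. Our lower bounds follow the standard method of indistinguishable trajectories, used for tracking in \cite{Klein}.

The contributions are as follows. They assume a known drift bound, and the first three assume exact ranges and unconstrained inputs.
\begin{enumerate}
\item An estimator and controller are designed for which each escape affects only two samples, whatever the escape sizes and times (Theorems 1 and 2).
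\item Their steady error is the exact minimax value for every turning limit, and their recovery time is minimal. The lower bound on the error also holds almost surely for independent uniformly distributed drifts (Theorem 3).
\item The exact value is also found for strategies that use only the difference of squared ranges, as \cite{Liu23} does. It exceeds the optimum by a factor that is unbounded as the rotation slows (Theorem 4).
\item For circular formations with small bounded range noise, the optimal error is found up to absolute constants (Theorem 5). For exact ranges, the error $4v$ is retained by speed-limited agents with a sufficient speed margin (Theorem 6).
\end{enumerate}

\section{Problem formulation}
As in \cite{Liu23}, the agents and the target move in $\mathbb R^2$ according to
\begin{equation}\label{model}
\left\{\begin{aligned}
x_i(k+1)&=x_i(k)+u_i(k),\quad i\in\{1,2\},\\
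s(k+1)&=s(k)+\nu(k)+\theta(k).
\end{aligned}\right.
\end{equation}
The drift satisfies $\|\nu(k)\|\le v$, where $v>0$ is known. The escape sequence $\theta(k)$ is unknown and arbitrary, so it includes the separated, bounded impulses of \cite{Liu23}. A target path is \emph{escape-free} if $\theta\equiv0$. The agents know their positions in a common frame and share the ranges $d_i(k)=\|x_i(k)-s(k)\|$. Until Section III-D, the ranges are exact and the inputs are unconstrained.

Let $c=(x_1+x_2)/2$ and $e=s-c$. The AS error of \cite{Liu23} is
\begin{equation*}
e_s(k)=x_1(k)+x_2(k)-2s(k)=-2e(k).
\end{equation*}
The line through the two agents is called the \emph{baseline}. Fix $\omega\in(0,\pi/2]$ and $r>0$, and put
\begin{equation*}
a_k=[\cos k\omega,\sin k\omega]^T,\quad n_k=[-\sin k\omega,\cos k\omega]^T.
\end{equation*}

\begin{definition}
A \emph{strategy} is a deterministic rule that computes $u_1(k),u_2(k)$ from the measurements up to time $k$. It is \emph{$\omega$-admissible} if, from some fixed time $k_0$ on, $x_1\ne x_2$ and consecutive baselines make an angle of at most $\omega$. It is \emph{circular} if, for $k\ge1$,
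\begin{equation}\label{circ}
x_1(k)=c(k)-ra_k,\qquad x_2(k)=c(k)+ra_k.
\end{equation}
Its \emph{steady error} $J$ is the supremum of $\limsup_{k\to\infty}\|e_s(k)\|$ over all escape-free paths.
\end{definition}

Circular strategies are $\omega$-admissible, and every strategy that keeps the agents apart is $\pi/2$-admissible. Under \eqref{circ}, each agent is at distance $\|e_s(k)\|/2$ from its ideal position $s(k)\mp ra_k$. A bound on $e_s$ therefore guarantees the rotation and the radius as well as the symmetry.

\begin{problem}
For system \eqref{model}:
\begin{enumerate}
\item Find the least steady error of an $\omega$-admissible strategy.
\item Design a circular strategy that attains it and regains it as soon as possible after each escape.
\end{enumerate}
\end{problem}

The answer to the first part will be
\begin{equation}\label{value}
J^*=2v\Big(1+\frac1\mu\Big),\qquad \mu=\max\Big\{1,\,2\sin\frac\omega2\Big\}.
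\end{equation}

\section{Estimator and controller design}
Introduce the alternating normal $m_k=(-1)^kn_k$, which satisfies
\begin{equation}\label{frame}
m_{k+1}^Tm_k=-\cos\omega,\qquad m_{k+1}^Ta_k=(-1)^k\sin\omega.
\end{equation}
Write $e(k)=t_ka_k+y_km_k$ and $[z]_+=\max\{z,0\}$. Under \eqref{circ}, $d_1^2=(t_k+r)^2+y_k^2$ and $d_2^2=(t_k-r)^2+y_k^2$. From the measured ranges the agents compute
\begin{equation}\label{meas}
\left\{\begin{aligned}
\hat t_k&=\big(d_1^2(k)-d_2^2(k)\big)/(4r),\\
\hat y_k&=\Big[\tfrac12\big(d_1^2(k)+d_2^2(k)\big)-r^2-\hat t_k^{\,2}\Big]_+^{1/2}.
\end{aligned}\right.
\end{equation}
Let $\delta_k$ be the Euclidean norm of $(\hat t_k-t_k,\ \hat y_k-|y_k|)$. With exact ranges $\delta_k=0$, and only the sign of $y_k$ is unknown. We keep $\delta_k$ in the formulas for use in the noisy case.

\subsection{Estimator design}
For $k\ge1$, the target position is estimated by
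\begin{equation}\label{est}
\hat s(k)=c(k)+\hat t_ka_k+[\hat y_k-\kappa]_+m_k,
\end{equation}
where $\kappa=0$ if $\omega\le\pi/3$ and $\kappa=v/2$ otherwise. Thus the estimator looks for the target on alternate sides of the baseline. It stores no past measurement and does not try to detect escapes.

\subsection{Controller design}
Set $c(1)=c(0)$, and let
\begin{equation}\label{ctrl}
\left\{\begin{aligned}
&c(k+1)=\hat s(k)-g_k,\quad k\ge1,\\
&u_i(k)=c(k+1)+(-1)^ira_{k+1}-x_i(k),\quad k\ge0,
\end{aligned}\right.
\end{equation}
with the offset
\begin{equation*}
g_k=\begin{cases}
v\,m_{k+1},&\omega\le\pi/3,\\
(-1)^k\frac v2\cot\frac\omega2\;a_k,&\omega>\pi/3.
\end{cases}
\end{equation*}
This strategy is circular. By \eqref{frame} and $a_k\perp m_k$, in both cases
\begin{align}
m_{k+1}^Tg_k&=v-\kappa(1-\cos\omega),\label{g1}\\
\|g_k+\lambda m_k\|&\le v/\mu\quad\text{for }|\lambda|\le\kappa.\label{g2}
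\end{align}
The offset moves the baseline away from the rejected mirror image. If the estimator has chosen the wrong side, the true target therefore lies at least as deep in the side that will be chosen next.

\subsection{Convergence analysis}
Two lemmas are needed. The first yields the upper bounds and the second the matching lower bound.

\begin{lemma}
Let $D_k=\|\theta(k)\|+\delta_k$. Under \eqref{est} and \eqref{ctrl}, for all $k\ge2$,
\begin{align}
\|s(k)-\hat s(k)\|&\le\kappa+2D_{k-1}+\delta_k,\label{l1a}\\
\|e(k+1)\|&\le v+v/\mu+D_k+2D_{k-1}.\label{l1b}
\end{align}
\end{lemma}

\begin{proof}
Let $k\ge1$. Since $z\mapsto[z-\kappa]_+$ is $1$-Lipschitz,
\begin{equation}\label{dec}
s(k)-\hat s(k)=\lambda_km_k+\xi_k,\qquad\|\xi_k\|\le\delta_k,
\end{equation}
where $\lambda_k=y_k-[|y_k|-\kappa]_+$. This number equals $\kappa$ if $y_k>\kappa$, equals $y_k$ if $|y_k|\le\kappa$, and equals $2y_k+\kappa$ if $y_k<-\kappa$. With $w_k=[-y_k-\kappa]_+$, it follows that
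\begin{equation}\label{lam}
-\kappa-2w_k\le\lambda_k\le\kappa.
\end{equation}
By \eqref{model}, \eqref{ctrl} and \eqref{dec},
\begin{equation}\label{dyn}
e(k+1)=g_k+\lambda_km_k+\nu(k)+\theta(k)+\xi_k.
\end{equation}
Take the inner product with $m_{k+1}$. Using \eqref{frame}, \eqref{g1}, $\lambda_k\le\kappa$ and $\cos\omega\ge0$, we obtain
\begin{equation*}
\begin{split}
y_{k+1}&\ge v-\kappa(1-\cos\omega)-\kappa\cos\omega-v-D_k\\
&=-\kappa-D_k.
\end{split}
\end{equation*}
Hence $w_{k+1}\le D_k$, whatever the value of $w_k$. For $k\ge2$, \eqref{lam} now shows that $\lambda_k$ is within $2D_{k-1}$ of $[-\kappa,\kappa]$. Then \eqref{dec} gives \eqref{l1a}, while \eqref{dyn} and \eqref{g2} give \eqref{l1b}.
\end{proof}

\begin{lemma}
Let $n,n'$ be unit vectors at an angle $\phi\in[0,\omega]$. Let $P_\pm=o\pm hn$ with $h\ge0$, and suppose that both points are within $R$ of a point $c$. Let $L$ be the line through $c$ with normal $n'$. Then there is $o'\in L$ such that each of the points $o'\pm hn'$ is within $\mu R$ of the set $\{P_+,P_-\}$.
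\end{lemma}

\begin{proof}
Take $o=0$. Replacing $(n,n')$ by $(-n,-n')$ if necessary, assume that $b=c^Tn'\ge0$. Let $p,q\ge0$ be the absolute values of the components of $c$ along and across $n$. Then
\begin{equation}\label{pq}
(p+h)^2+q^2\le R^2,\qquad b\le p\cos\phi+q\sin\phi.
\end{equation}

\emph{Case 1: $b\ge h\cos\phi$.} Let $o'$ be the orthogonal projection of $P_+$ on $L$. Both points $o'\pm hn'$ are within $b-h\cos\phi+h$ of $P_+$. By \eqref{pq} and the Cauchy--Schwarz inequality, this is at most
\begin{equation*}
\begin{split}
&(p+h)\max\{\cos\phi,1-\cos\phi\}+q\sin\phi\\
&\qquad\le R\max\{1,2\sin(\phi/2)\}\le\mu R.
\end{split}
\end{equation*}

\emph{Case 2: $b<h\cos\phi$.} Let $o'=b(n+n')/(1+\cos\phi)$. This point lies on $L$ and is orthogonal to $n'-n$. For either sign, $\|o'\pm hn'-P_\pm\|^2$ therefore equals
\begin{equation*}
\Lambda=\frac{2b^2}{1+\cos\phi}+2h^2(1-\cos\phi).
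\end{equation*}
If $h\le R\cos\phi$, then $b<h\cos\phi$ gives
\begin{equation*}
\Lambda\le\frac{2h^2}{1+\cos\phi}\le\frac{2R^2\cos^2\phi}{1+\cos\phi}\le R^2.
\end{equation*}
If $h>R\cos\phi$, consider $f(z)=z\cos\phi+\sqrt{R^2-z^2}\sin\phi$, which is nonincreasing on $[R\cos\phi,R]$. By \eqref{pq},
\begin{equation*}
\begin{split}
b&\le f(p+h)-h\cos\phi\\
&\le f(h)-h\cos\phi=\sqrt{R^2-h^2}\,\sin\phi.
\end{split}
\end{equation*}
Substitution gives $\Lambda\le2R^2(1-\cos\phi)\le\mu^2R^2$.
\end{proof}

\begin{theorem}
With exact ranges, under \eqref{est} and \eqref{ctrl},
\begin{equation*}
\|s(k)-\hat s(k)\|\le\kappa+2\|\theta(k-1)\|,\qquad k\ge2.
\end{equation*}
In particular, for $\omega\le\pi/3$ and $k\ge2$, the estimate is exact whenever $\theta(k-1)=0$.
\end{theorem}

\begin{proof}
Put $\delta\equiv0$ in \eqref{l1a}.
\end{proof}

\begin{theorem}
With exact ranges, under \eqref{est} and \eqref{ctrl}, for all initial positions, all escape sequences and all $k\ge3$,
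\begin{equation}\label{main}
\|e_s(k)\|\le J^*+2\|\theta(k-1)\|+4\|\theta(k-2)\|.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta\equiv0$ in \eqref{l1b} and use $e_s=-2e$.
\end{proof}

If $v$ underestimates the true drift, the excess can be counted in $\theta$, and \eqref{main} remains valid. The next theorem shows that neither $J^*$ nor the number of disturbed samples can be reduced, even by strategies that adapt the length and direction of the baseline.

\begin{theorem}
Every $\omega$-admissible strategy has the following properties.
\begin{enumerate}
\item Some escape-free path has $\limsup_k\|e_s(k)\|\ge J^*$. Hence the minimum of $J$ over these strategies is $J^*$.
\item If the strategy is Borel measurable, $\theta\equiv0$, and the $\nu(k)$ are independent and uniform on the disc of radius $v$, then $\limsup_k\|e_s(k)\|\ge J^*$ almost surely.
\item For any $M>0$ and $k\ge k_0$, a single escape at time $k$ can make both $\|e_s(k+1)\|$ and $\|e_s(k+2)\|$ at least $M$.
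\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<R<v/\mu$, and put $\Delta=(v-\mu R)/3$ and $T=\lfloor R/\Delta\rfloor+2$. Fix an escape-free path up to a time $k_1\ge k_0$. A \emph{$j$-pair} consists of two escape-free extensions of it to time $k_1+j$ that give identical measurements and end at points $o\pm hn$, where $h\ge j\Delta$ and $n$ is a unit normal of the baseline at that time. The given path, taken twice, is a $0$-pair.

Both members of a $j$-pair lead to the same next midpoint $c$ and the same next baseline $L$. Orient the unit normal $n'$ of $L$ so that its angle with $n$ is at most $\omega$. There are two cases.

(A) One endpoint is farther than $R$ from $c$. This must happen if $j=T-1$, because then $h>R$. A step of length $v$ directly away from $c$ gives $\|e\|>R+v$.

(B) Both endpoints are within $R$ of $c$. Take $o'$ from Lemma 2 and let $Q_\pm=o'\pm(h+2\Delta)n'$. Each $Q_\pm$ is within $\mu R+2\Delta=v-\Delta$ of the endpoint of some member, called its parent. For $\|\xi\|\le\Delta$, put $\xi'=\xi-2(\xi^Tn')n'$, and extend the respective parents to $Q_++\xi$ and $Q_-+\xi'$. Both steps have length at most $v$. The new endpoints are mirror images in $L$, at distance at least $h+\Delta$ from it. They give the same ranges, so the extended paths $H_\pm^\xi$ form a $(j+1)$-pair.

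1) Apply (B) with $\xi=0$ until (A) occurs. This extends the given path to one that ends with $\|e\|>R+v$. Repeating the construction along a sequence $R\uparrow v/\mu$ gives the required path. Theorem 2 shows that $J^*$ is attained.

2) Fix $0<\eta\le\Delta$ and let $\varrho=\eta^2/(2v^2)$. For a finite path $H$, let $F(H)$ be the probability that its random continuation has $\|e(k)\|>R+v-2\eta$ at some later time $k\le k_1+T$. We show by backward induction on $j\le T-1$ that every $j$-pair $H_\pm$ satisfies
\begin{equation}\label{prob}
F(H_+)+F(H_-)\ge\varrho^{\,T-j}.
\end{equation}
In case (A), which covers $j=T-1$, it suffices that the next drift be within $\eta$ of the vector of length $v-\eta$ pointing away from $c$. This has probability $2\varrho\ge\varrho^{\,T-j}$. In case (B), condition on the next step from each parent. Since $\xi\mapsto\xi'$ preserves area,
\begin{equation*}
\begin{split}
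&2\big(F(H_+)+F(H_-)\big)\\
&\quad\ge\frac1{\pi v^2}\int_{\|\xi\|\le\eta}\big(F(H_+^\xi)+F(H_-^\xi)\big)\,d\xi
\ge2\varrho^{\,T-j}.
\end{split}
\end{equation*}
This proves \eqref{prob}. For $j=0$ it says that, whatever the past, the threshold is exceeded in the next $T$ steps with probability at least $\varrho^T/2$. Failure in $N$ consecutive blocks has probability at most $(1-\varrho^T/2)^N$. Hence the threshold is exceeded infinitely often almost surely. Let $R\uparrow v/\mu$ and $\eta\downarrow0$ along sequences.

3) Let $n'$ be a unit normal of the baseline at time $k+1$. The target jumps to one of the points $c(k+1)\pm\frac M2n'$ and rests there. Both choices give $\|e_s(k+1)\|=M$ and the same ranges, hence the same $c(k+2)$. One of the two points is at least $M/2$ from $c(k+2)$.
\end{proof}

Taking $\omega=\pi/2$ shows that $(2+\sqrt2)v$ is the optimal steady error when the turning is unrestricted.

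We now compare with \cite{Liu23}. Call a strategy \emph{difference-based} if it uses the ranges only through $d_1^2-d_2^2$, or equivalently through $\varpi(k)=(x_1(k)-x_2(k))^Ts(k)$.

\begin{theorem}
With exact ranges, the minimum of $J$ over difference-based $\omega$-admissible strategies is $2v(1+1/\sin\omega)$.
\end{theorem}

\begin{proof}
Fix $0<R<v/\sin\omega$ and put $\Delta=v-R\sin\omega$. Start from any finite escape-free path that ends at a point $o$ after time $k_0$. Suppose that every point of a segment $S=o+[-h,h]n$ ends an escape-free extension, that these extensions give identical values of $\varpi$, and that $n$ is normal to the current baseline. Initially this holds with $h=0$.

The next normal $n'$ is common to all these paths. If $h\le R$, orthogonal projection shows that every point of $o+[-h,h]n'$ is within $R\sin\omega$ of $S$. Every point of $o+[-h-\Delta,h+\Delta]n'$ can thus be reached in one step, and all of them give the same $\varpi$. After finitely many steps $h>R$. One end of $S$ is then farther than $R$ from the next midpoint, and a step away from the midpoint gives $\|e\|>R+v$. Repeating with $R\uparrow v/\sin\omega$ proves the lower bound.

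For attainment, use \eqref{circ}, so that $\varpi(k)$ determines $a_k^Ts(k)$. For $k\ge2$, let $c(k+1)$ be the solution $z$ of $a_j^Tz=a_j^Ts(j)$, $j\in\{k-1,k\}$. On an escape-free path, $s(k)-z$ is parallel to $n_k$, and its inner product with $a_{k-1}$ is $a_{k-1}^T\nu(k-1)$. Hence $\|s(k)-z\|\le v/\sin\omega$ and $\|e(k+1)\|\le v+v/\sin\omega$.
\end{proof}

The design of \cite{Liu23} is difference-based. Its relative position $p_{12}=x_1-x_2$ obeys $p_{12}(k+1)=(1+\alpha)p_{12}(k)+2\alpha\zeta(k)$ with $|1+\alpha|<1$. For a circular reference $\zeta$ of rate $\omega$, the turning angle thus tends to $\omega$, independently of the target. By Theorem 4 and continuity in $\omega$, every such tuning has $J\ge2v(1+1/\sin\omega)$. In particular, the estimation error, which the proof of \cite[Theorem 2]{Liu23} treats as vanishing, cannot be omitted from the bound there.

\subsection{Range noise and speed limits}
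Suppose first that each measured range has an arbitrary error of magnitude at most $\varepsilon$. Let $J_\varepsilon$ be the steady error with the supremum also taken over these errors, and let $J_\varepsilon^*$ be its infimum over circular strategies.

\begin{theorem}
Let $0\le\varepsilon\le r/144$ and
\begin{equation*}
\Psi=v+\varepsilon+\min\{v/\omega,\sqrt{r\varepsilon}\}.
\end{equation*}
Then $\frac23\Psi\le J_\varepsilon^*\le24\Psi$. Moreover, the strategy \eqref{est}, \eqref{ctrl}, which does not use $\varepsilon$, has $J_\varepsilon\le2J^*+24\sqrt{r\varepsilon}$.
\end{theorem}

\begin{proof}
\emph{Step 1: the proposed strategy.} Put $\rho_k=r+\|e(k)\|$. Since $d_i(k)\le\rho_k$, each squared range has an error of at most $3\varepsilon\rho_k$. By \eqref{meas},
\begin{align*}
|\hat t_k-t_k|&\le\tau_k:=3\varepsilon\rho_k/(2r),\\
|\hat y_k^2-y_k^2|&\le3\varepsilon\rho_k+\tau_k(2\|e(k)\|+\tau_k)
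=3\varepsilon\rho_k^2/r+\tau_k^2.
\end{align*}
As $(\hat y_k-|y_k|)^2\le|\hat y_k^2-y_k^2|$, we get $\delta_k^2\le3\varepsilon\rho_k^2/r+2\tau_k^2\le4\varepsilon\rho_k^2/r$. Thus $\delta_k\le\beta\rho_k$ with $\beta=2\sqrt{\varepsilon/r}\le1/6$. For $k\ge2$, \eqref{l1b} becomes
\begin{equation*}
\begin{split}
\|e(k+1)\|\le{}&\tfrac12J^*+6\sqrt{r\varepsilon}+\|\theta(k)\|+2\|\theta(k-1)\|\\
&+\beta\|e(k)\|+2\beta\|e(k-1)\|.
\end{split}
\end{equation*}
Since $3\beta\le1/2$, the contributions of escapes and initial errors decay geometrically. For $\theta\equiv0$ we obtain $J_\varepsilon\le2J^*+24\sqrt{r\varepsilon}\le8v+24\sqrt{r\varepsilon}$.

\emph{Step 2: slow targets.} Consider instead the circular strategy
\begin{equation*}
c(k+1)=c(k)+\gamma\hat t_ka_k,\qquad\gamma=\frac{2\sin\omega}{1+\sin\omega}.
\end{equation*}
For $\theta\equiv0$, the coordinates $z_k$ of $e(k)$ in the frame $(a_k,n_k)$ satisfy $z_{k+1}=Az_k+f_k$, where $\|f_k\|\le v+\gamma\tau_k$ and
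\begin{equation*}
A=\begin{bmatrix}(1-\gamma)\cos\omega&\sin\omega\\-(1-\gamma)\sin\omega&\cos\omega\end{bmatrix}.
\end{equation*}
With $\chi=\cos\omega/(1+\sin\omega)\in[0,1)$, the trace of $A$ is $2\chi$ and its determinant is $1-\gamma=\chi^2$. Hence $B=A-\chi I$ satisfies $B^2=0$. Its squared Frobenius norm is $(1-\gamma)^2+1-2\chi^2=\gamma^2$. From $A^j=\chi^jI+j\chi^{j-1}B$ for $j\ge1$,
\begin{equation*}
\sum_{j\ge0}\|A^j\|\le\frac1{1-\chi}+\frac\gamma{(1-\chi)^2}
=\frac{(2+\chi)(1+\chi)}\gamma\le\frac6\gamma.
\end{equation*}
The feedback of $\|e\|$ through $\tau_k$ therefore has gain at most $9\varepsilon/r\le1/16$. Taking suprema over finite horizons shows that $e$ is bounded, and taking upper limits then gives
\begin{equation*}
\limsup_k\|e(k)\|\le\tfrac{16}{15}\big(6v/\gamma+9\varepsilon\big).
\end{equation*}
Since $\gamma\ge\sin\omega\ge2\omega/\pi$, this strategy has $J_\varepsilon\le21(v/\omega+\varepsilon)$. The better of the two strategies has $J_\varepsilon\le24\Psi$.

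\emph{Step 3: lower bounds.} Fix a circular strategy. Theorem 3 gives $J_\varepsilon\ge2v$, which suffices if $\varepsilon=0$. Let $\varepsilon>0$. Two stationary targets at distance $2\varepsilon$ are both consistent with the averages of their ranges. One of them is at least $\varepsilon$ from $c(k)$ infinitely often, so $J_\varepsilon\ge2\varepsilon$.

Finally, let $0<R<\min\{v/\omega,\sqrt{r\varepsilon}\}$. Extend any history ending at a point $o$ at time $k_1\ge1$ by the two paths
\begin{equation*}
o\pm h_jn_{k_1+j},\qquad h_j=\min\{R,\ j(v-R\omega)\}.
\end{equation*}
Their steps have length at most $(v-R\omega)+R\omega=v$. Suppose that their measurements agree before time $k=k_1+j$, so that $c(k)$ is common. If one endpoint is at least $R$ from $c(k)$, select that path and stop. This happens at the latest when $h_j=R$.

Otherwise $p=|n_k^T(c(k)-o)|$ satisfies $p+h_j<R$. For each agent, the squared ranges to the two endpoints differ by $4ph_j\le R^2$, and both ranges are at least $r-R\ge r/2$. The ranges thus differ by at most $R^2/r<\varepsilon$, and the noise can make the measurements agree at time $k$ too. Repeating the construction gives $J_\varepsilon\ge2R$. Hence $J_\varepsilon$ is at least twice each of the three terms of $\Psi$.
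\end{proof}

Now let the ranges be exact, let \eqref{circ} hold at $k=1$, and require
\begin{equation}\label{speed}
\|u_i(k)\|\le2r\sin(\omega/2)+U,\qquad k\ge1.
\end{equation}
The first term is the speed needed for the rotation, so a circular strategy meets \eqref{speed} if $\|c(k+1)-c(k)\|\le U$. At time $k$, the ranges determine the point $o_k=c(k)+t_ka_k$ and the set $\mathcal P_k=\{o_k\pm y_kn_k\}$, which contains $s(k)$. Call a point $z$ \emph{safe} if
\begin{equation*}
|n_{k+1}^T(z-P)|\ge v\quad\text{for all }P\in\mathcal P_k\cup\{o_k\}.
\end{equation*}
Let $\hat s(k)$ be a point of $\mathcal P_k$ nearest to $\mathcal P_{k-1}$, with either choice for $k=1$. Let $c(k+1)$ be a point nearest to $\hat s(k)$ among the safe points within $U$ of $c(k)$.

\begin{theorem}
If $U>7v$, this circular strategy is well defined and satisfies \eqref{speed}. If $k\ge1$, $\theta(k)=\dots=\theta(j-1)=0$ and
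\begin{equation*}
j\ge k+2+\Big\lceil\frac{\|e(k)\|+2v}{U-7v}\Big\rceil,
\end{equation*}
then $\hat s(j)=s(j)$ and $\|e_s(j)\|\le4v$. For $\omega\le\pi/3$, the optimal steady error under \eqref{speed} is therefore still $J^*$.
\end{theorem}

\begin{proof}
The unsafe points form at most three parallel open strips of width $2v$. Hence the safe set is closed and every point is within $3v$ of it. This shows that $c(k+1)$ exists.

We claim that $\theta(l)=0$ implies $\hat s(l+1)=s(l+1)$. Otherwise $\mathcal P_{l+1}$ has two distinct points $Q,Q'$, which are within $v$ of points $P,P'\in\mathcal P_l$, respectively. The mean of $Q-P$ and $Q'-P'$ is $o_{l+1}-(P+P')/2$. Its norm is at least $v$, because $c(l+1)$ is safe and $(P+P')/2\in\mathcal P_l\cup\{o_l\}$. Strict convexity of the disc forces $Q-P=Q'-P'$. The nonzero vector $Q-Q'=P-P'$ is then parallel to both $n_{l+1}$ and $n_l$, which is impossible.

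Now let $\hat s(l)=s(l)$ and $\theta(l)=0$. Since $s(l)$ is an end of the segment spanned by $\mathcal P_l$, one of the points $s(l)\pm vn_{l+1}$ is safe. If $\|e(l)\|\le U-v$, this point is within reach, and so $\|e(l+1)\|\le2v\le U-v$. Otherwise the midpoint can move by $U-3v$ towards $s(l)$ and then by at most $3v$ to a safe point, which gives
\begin{equation*}
\|e(l+1)\|\le\|e(l)\|-(U-7v).
\end{equation*}
These estimates apply for $k+1\le l\le j-1$. Together with $\|e(k+1)\|\le\|e(k)\|+U+v$, they give the stated time bound. Optimality follows from Theorem 3.
\end{proof}

\section{Numerical example}
The bounds are evaluated here for the parameters of \cite{Liu23}, namely $v=0.02$, $r=2$ and $\omega=\pi/24$. The values follow from the theorems, and no new simulation or experiment is reported.

By Theorem 4, every difference-based strategy with this turning rate has a worst-case steady error of at least $0.346$. For the trajectory simulated in \cite{Liu23}, the reported steady bounds are $0.12$ for the estimation error and $0.38$ for the AS error. Under \eqref{est} and \eqref{ctrl}, for every drift bounded by $v$, the estimation error is zero and $\|e_s(k)\|\le0.08$ at all times $k\ge3$ other than the two samples after an escape. If $\|u_i\|\le0.5$ is imposed, then $U\approx0.238>7v$. Theorem 6 then gives the same steady errors, with a recovery time at most linear in the escape size.

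\section{Conclusions}
For two planar agents with exact ranges and a known drift bound, the minimax steady AS error has been determined for every turning limit. With unconstrained inputs, a memoryless design attains it and confines each escape to two samples. Using only the difference of the squared ranges loses a factor of order $1/\omega$. Small bounded noise and speed limits have been treated separately. The exact constant under noise, the least speed margin, and the three-dimensional and double-integrator models of \cite{Liu25a,Liu25b} are not covered and are left for further study.

\end{document}
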